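\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\head}[2]{\par\smallskip\textbf{\textit{#1} #2:}}
\newcommand{\pf}{\par\smallskip\textbf{\textit{Proof:}} }
\newcommand{\epf}{\hfill$\blacksquare$\par\smallskip}

\begin{document}

\title{Order-Optimal Resilient Containment Under Correlated Sensor Attacks and the Number of Sensors Each Follower Needs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When every sensor of a multi-agent system is attacked, a follower can calibrate its measurement only against those of other followers. We ask how small its containment error can be made, and on how many other followers it must rely. We consider stabilizable linear followers with $n$ states and at most $m<n$ inputs, whose dynamics can be matched to those of the leaders by state feedback. Sensor and actuator attacks may be unbounded, but they have bounded rates, and neighboring sensor attacks have bounded differences. We determine the least ultimate error bound over all deterministic causal controllers, up to factors that depend on the agent models but not on the graph, and attain it in this sense with a linear protocol. We then prove that a follower loses only a constant factor by relying on $2^m$ suitably chosen followers, and that $2^m$ cannot be reduced in general. With $N$ followers, equal bounds on all edges, and a budget $m+1\le k<2^m$, the worst-case loss has exact order $N^{1/q}$. Here $q$ is the largest integer such that $(p_1+1)\cdots(p_q+1)\le k$ for all nonnegative integers $p_1,\dots,p_q$ with sum $m$. The proof also extends Shvartsman's finiteness principle for Lipschitz selections of affine subspaces of $\R^n$, on finite metric spaces, to test sets below the critical size.
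\end{abstract}

\begin{IEEEkeywords}
Attack-resilient control, correlated attacks, heterogeneous MAS, Lipschitz selection, performance limits.
\end{IEEEkeywords}

\section{Introduction}
In containment control, the followers of a multi-agent system (MAS) must move into the convex hull of several leaders by exchanging messages over a graph \cite{hag}. An attacker who falsifies both sensors and actuators may displace the followers without leaving a trace in the data \cite{pas}. A displacement shared by the whole group is particularly hard to notice, as recent work on the spoofing of satellite navigation illustrates \cite{park}.

One line of research seeks to identify the corrupted channels or their biases \cite{pas,shi}. Another designs protocols that tolerate unbounded sensor injections \cite{feng}, or actuator injections that are unbounded or state dependent \cite{twin,eufdi,nem}. Peak error bounds for a given observer under sensor attacks are derived in \cite{staf}. The closest work is that of Zuo, Zhang, and Wang \cite{zuo}, whose model we adopt. There, all sensors and actuators of a heterogeneous MAS are attacked, the sensor attacks of neighbors differ by bounded amounts, and the goal is a uniformly ultimately bounded containment error.

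Two questions about this model appear not to have been asked. How small can the ultimate bound be? On how many other followers must a follower rely in order to come close to that bound? We call these followers its \emph{witnesses}. Their number matters because the follower's guarantee depends on the model and the data of each of them. Our answers are as follows, under the assumptions of Section II.

$\bullet$ The optimal ultimate bound of follower $i$ has order $R_i+\nu$. Here $\nu$ bounds the attack rates, and $R_i$ is the largest value at $i$ of a $1$-Lipschitz field of equilibria on the graph. A linear time-invariant protocol attains this order. For a single-input follower, the optimal bound tends to exactly $R_i$ as $\nu\to0$ (Theorem 1).

$\bullet$ If the followers have at most $m$ inputs, then $2^m$ witnesses suffice to come within a factor of the optimum that is independent of the graph. Smaller budgets are governed by the numbers
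\begin{equation}
\kappa(m,q)=\max\Big\{\prod_{l=1}^q(p_l+1):\ p_l\in\{0,1,2,\dots\},\ \sum_{l=1}^q p_l\le m\Big\}.
\label{kappa}
\end{equation}
We have $\kappa(m,0)=1$, $\kappa(m,1)=m+1$, and $\kappa(m,q)\le2^m$, with equality for $q\ge m$. Suppose that there are $N$ followers and that all edges have the same discrepancy bound. If $1\le q<m$ and $\kappa(m,q)\le k<\kappa(m,q+1)$, then the worst-case loss with $k$ witnesses has exact order $N^{1/q}$ (Theorems 2 and 3). The worst case occurs on a path, with state dimension $m+1$. For $m=4$, the result is
\[
\begin{array}{c|cccc}
\text{witnesses}&5\text{--}8&9\text{--}11&12\text{--}15&\ge16\\ \hline
\text{order of the loss}&N&N^{1/2}&N^{1/3}&1
\end{array}
\]

$\bullet$ The underlying geometric problem is Lipschitz selection. Shvartsman \cite{shv01} proved that, for $m$-dimensional affine subspaces, testing $2^{m+1}$ points determines the optimal Lipschitz constant up to a factor depending on $m$, and that this number is sharp. Fefferman and Shvartsman \cite{fs} extended the principle to convex sets. These theorems do not quantify what smaller test sets give. For affine subspaces of $\R^n$ and test sets of at least $m+2$ points, we determine the exact power of the aspect ratio that is lost in the worst case (Corollary 1).

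Several ingredients are borrowed. The lower bounds use the standard indistinguishability argument, the estimator combines parity relations \cite{chow} with the Hahn--Banach argument of optimal recovery \cite{mic}, and the leader compensator is that of \cite{hag,zuo}. We use the finiteness principle to pass to a bounded number of followers. Reducing such a number further by means of a tree also has a precedent in \cite{shv02,fs}. The new steps are the exchange argument that produces \eqref{kappa} and the networks that show it to be exact.

Section II states the problem. Section III designs the controller and proves its order-optimality. Section IV determines the number of witnesses. Section V treats single-input followers and an example, and Section VI concludes.

\section{Preliminaries and Problem Statement}

\subsection{Notations and Graph Theory}
Notations: Norms are Euclidean or spectral, and $\Ball$ is the closed unit ball of $\R^n$. An \emph{$s$-disk of radius $r$} is the intersection of $r\Ball$ with an $s$-dimensional linear subspace. The $s$th largest singular value of $V$ is $\sigma_s(V)$, which is zero if $\operatorname{rank}V<s$. The polar of a set $L$ is $L^\circ=\{v:\ell^Tv\le1\text{ for all }\ell\in L\}$. Convolution over $[0,t]$ is denoted by $*$.

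A \emph{field} on a finite metric space is a family $z=(z_j)$ of vectors in $\R^n$, and $\Lip(z)=\max_{j\ne k}\|z_j-z_k\|/d(j,k)$. A \emph{selection} of sets $F_j$ is a field with $z_j\in F_j$. The \emph{aspect ratio} $\Delta$ is the largest distance divided by the smallest nonzero distance.

Graph theory: Let $\F$ be the set of $N\ge2$ followers and $\mathscr L$ the set of leaders. The follower digraph is weakly connected, with weights $a_{jk}$ and Laplacian $\mathcal L$. The pinning gains of leader $k$ form the matrix $\mathcal G_k=\operatorname{diag}(g_{jk})$. The set $X_i$ consists of follower $i$ and all followers with a directed path to $i$.

\subsection{Problem Formulation}
The followers, their measurements, and the leaders obey
\begin{equation}
\dot x_j=A_jx_j+B_j(u_j+\delta_j^a),\quad \bar x_j=x_j+\delta_j^s\quad(j\in\F),\qquad \dot x_k=Sx_k\quad(k\in\mathscr L),
\label{plant}
\end{equation}
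with states in $\R^n$. The sensor attacks satisfy $\|\delta_j^s(t)-\delta_k^s(t)\|\le\bar\omega_{jk}$ on every edge, where $\bar\omega_{jk}>0$. Let $d$ be the shortest-path metric of the undirected follower graph with edge lengths $\bar\omega_{jk}$. The correlation constraint is then equivalent to
\begin{equation}
\Lip(\delta^s(t))\le1,\qquad t\ge0.
\label{corr}
\end{equation}
If all $\bar\omega_{jk}$ are equal, then $\Delta<N$. As in \cite{zuo}, the messages and the leaders are not attacked.

\head{Assumption}{1} Every follower can be reached from some leader.

\head{Assumption}{2} No eigenvalue of $S$ has negative real part.

\head{Assumption}{3} Each $(A_j,B_j)$ is stabilizable, and $B_j$ has full column rank $m_j$, where $1\le m_j\le m<n$.

\head{Assumption}{4} There are matrices $\Gamma_j$ with $S=A_j+B_j\Gamma_j$. We put $\bar\Gamma=\max\{1,\max_j\|\Gamma_j\|\}$.

\head{Assumption}{5} Each $\delta_j^s$ and $\delta_j^a$ is Lipschitz in time with constant $\nu>0$.
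\smallskip

These are the assumptions of \cite{zuo}, with the rate bound named and a rank condition added. Attacks satisfying \eqref{corr} and Assumption 5 are called \emph{admissible}.

Let $\Psi=\mathcal L+\sum_k\mathcal G_k$ and $x^\star=\sum_{k\in\mathscr L}(\Psi^{-1}\mathcal G_k\mathbf 1_N)\otimes x_k$. The containment error of follower $i$ is $e_i=x_i-x_i^\star$. We use three known results.

\head{Lemma}{1 (\cite{hag,zuo})} Under Assumption 1, the eigenvalues of $\Psi$ have positive real parts, and each $x_j^\star$ is a fixed convex combination of the leaders' states. For the compensator
\begin{equation}
\dot\xi_j=S\xi_j+c\Big(\sum_{k\in\F}a_{jk}(\xi_k-\xi_j)+\sum_{k\in\mathscr L}g_{jk}(x_k-\xi_j)\Big),
\label{comp}
\end{equation}
the error $\xi-x^\star$ obeys the linear system with matrix $I_N\otimes S-c\Psi\otimes I_n$, which is Hurwitz for large $c$.

\head{Lemma}{2 (\cite{mcs}, applied to each coordinate)} A field on a subset of a metric space extends to the whole space, with its Lipschitz constant multiplied by at most $\sqrt n$.

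\head{Lemma}{3 (\cite{shv01}; see also \cite[Th.~6.2]{fs})} Assign to each point of a finite metric space an affine subspace of $\R^n$ of dimension at most $m$, and let $\lambda>0$. Suppose that every set of at most $2^{m+1}$ points has a selection with $\Lip\le\lambda$. Then the whole space has a selection with $\Lip\le\gamma_{\rm S}\lambda$, where $\gamma_{\rm S}$ depends only on $m$.
\smallskip

The motion of a follower can carry information about the sensors that its own controller uses. To count sensors correctly, we remove this effect by passing to the purified outputs \cite{ben}
\[
y_j(t)=\bar x_j(t)-\int_0^te^{A_j(t-s)}B_ju_j(s)\,ds .
\]
The signal $y_j$ depends only on $x_j(0)$, $\delta_j^s$, and $\delta_j^a$.

\head{Definition}{1} A controller of follower $i$ with \emph{witness set} $W\subseteq X_i$ is a deterministic causal map from the leaders' trajectories and $(y_j)_{j\in W\cup\{i\}}$ to a locally integrable input $u_i$. Its ultimate bound is
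\[
b_i=\sup_{a>0}\ \limsup_{t\to\infty}\ \sup\|e_i(t)\|.
\]
The inner supremum is over all admissible attacks and initial states such that the states of all agents and all attack signals have norm at most $a$ at time zero. The infimum of $b_i$ over these controllers is $b_i^*(W)$.

\head{Remark}{1} In any well-posed deterministic distributed protocol, the closed loop on $X_i$ is driven only by the leaders and $(y_j)_{j\in X_i}$. Hence $b_i^*(X_i)$ is a lower bound for all such protocols, including nonlinear and adaptive ones. A witness need not be a neighbor, since its data can be relayed.

\head{Problem}{1} Determine $b_i^*(W)$. For a budget $k$, determine how large the loss $\min_{|W|\le k}b_i^*(W)/b_i^*(X_i)$ can be. \epf

\section{Distributed Attack-Resilient Controller Design}
The states at which a constant input can hold follower $j$ form the subspace
\[
E_j=\{v:A_jv\in\im B_j\}=\{v:Sv\in\im B_j\}.
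\]
By Assumption 3, $[A_j\ B_j]$ has rank $n$ and $B_j$ is injective, so $\dim E_j=m_j$. For $W\subseteq\F$, define
\begin{equation}
R_i(W)=\sup\{\|z_i\|:\ z\text{ is a field on }\F,\ \Lip(z)\le1,\ z_j\in E_j\text{ for all }j\in W\}.
\label{radius}
\end{equation}
Enlarging $W$ cannot increase $R_i(W)$.

Fix $W\subseteq X_i$, and write $W^+=W\cup\{i\}$ and $R=R_i(W^+)$. For the design, suppose that $R<\infty$. Since $\ker S$ lies in every $E_j$ and constant fields have $\Lip=0$, the matrix $S$ is then nonsingular.

\head{Lemma}{4} There are matrices $T_j$, $j\in W^+$, with $T_jE_j=\{0\}$, such that every field $w$ satisfies
\begin{equation}
\|\Phi(w)\|\le\sqrt{m_i}\,R\,\Lip(w),\qquad\text{where }\ \Phi(w)=w_i-\sum_{j\in W^+}T_jw_j .
\label{recover}
\end{equation}
\pf Let $\mathcal Z$ be the space of fields with $z_j\in E_j$ on $W^+$, and let $v_1,\dots,v_{m_i}$ be an orthonormal basis of $E_i$. On $\mathcal Z$, the form $z\mapsto v_l^Tz_i$ is dominated by the seminorm $R\Lip(z)$. By the Hahn--Banach theorem, it extends to a form $\phi_l$ on all fields with the same bound. Then $\Phi=\sum_lv_l\phi_l$ satisfies the inequality in \eqref{recover}. Write $w_i-\Phi(w)=\sum_{j\in\F}T_jw_j$. This map vanishes on $\mathcal Z$. Testing it on fields supported at one follower gives $T_j=0$ for $j\notin W^+$ and $T_jE_j=\{0\}$ for $j\in W^+$. \epf

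Let $U_i=[v_1\ \cdots\ v_{m_i}]$. The matrix $\left[\begin{smallmatrix}A_i&B_i\\U_i^T&0\end{smallmatrix}\right]$ is nonsingular, because a vector $(x,u)$ in its kernel has $x\in E_i\cap E_i^\perp$ and hence $B_iu=0$. By Assumption 3 and the Hautus test, we can therefore choose $K_i$ and $H_i$ such that
\[
\mathbf A_i=\begin{bmatrix}A_i+B_iK_i&B_iH_i\\U_i^T&0\end{bmatrix}
\]
is Hurwitz. For $\tau\ge1$, let $g$ be the impulse response of $(1+\tau s)^{-2}(1+\tau s/N)^{-N}$. The controller consists of \eqref{comp}, with $c$ as in Lemma 1, and
\begin{align}
\hat\delta_i^s&=\sum_{j\in W^+}T_j\big(g*\bar x_j-S^{-1}\dot g*\bar x_j\big),\label{est}\\
\psi_i&=\bar x_i-\hat\delta_i^s-\xi_i,\qquad \dot\chi_i=U_i^T\psi_i,\qquad u_i=\Gamma_i\xi_i+K_i\psi_i+H_i\chi_i.\label{ctrl}
\end{align}
All controller states start at zero. To realize \eqref{est}, witness $j$ applies the strictly proper filter $T_j(I-sS^{-1})/(1+\tau s)^2$ to its measurement. The $N$ remaining first-order filters are placed along a directed path from $j$ to $i$. Thus only neighbors exchange signals, and no signal is differentiated.

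\head{Theorem}{1} Let Assumptions 1--5 hold, let $W\subseteq X_i$, and put $R=R_i(W\cup\{i\})$. If $R=\infty$, then $b_i^*(W)=\infty$. Otherwise,
\begin{equation}
\max\Big\{R,\ \frac{\nu}{\bar\Gamma\|S\|}\Big\}\le b_i^*(W)\le\sqrt{m_i}\,R+C_i\big(\sqrt{\nu R}+\nu\big),
\label{main1}
\end{equation}
where $C_i$ depends only on $A_i$, $B_i$, and $S$. The upper bound is achieved by \eqref{comp}, \eqref{est}, and \eqref{ctrl} with $\tau=\max\{1,\sqrt{R/\nu}\}$.

\pf \emph{Lower bounds.} Place the leaders at the origin and fix $T>0$. Suppose that, on $[0,T]$, a field $\zeta(t)$ satisfies $\Lip(\zeta(t))\le1$ and $\dot\zeta_j=A_j\zeta_j+B_jf_j$ for $j\in W^+$. Suppose also that all $\zeta_j$ and $f_j$ are $\nu$-Lipschitz in time, with $f_j=0$ outside $W^+$. Consider the two scenarios
\[
x_j(0)=\pm\zeta_j(0),\qquad\delta_j^a=\pm f_j,\qquad\delta_j^s=\mp\zeta_j,
\]
with the attacks held constant after $T$. Both are admissible, and both give $y_j=0$ on $[0,T]$ for $j\in W^+$. The input $u_i$ is therefore the same in both, and the two values of $e_i(T)$ differ by $2\zeta_i(T)$. One of them has norm at least $\|\zeta_i(T)\|$.

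Any field in \eqref{radius} for $W^+$, held constant in time, is such a $\zeta$ with constant $f_j$. This gives $b_i^*(W)\ge R$.

Now let $R<\infty$ and $Sv=\lambda v$, with $v\ne0$ complex. Multiply $v$ by a scalar so that
\[
\max_{|\omega|=1}\|\operatorname{Re}(\omega v)\|=\|\operatorname{Re}v\|=\nu/(\bar\Gamma\|S\|).
\]
Take $\zeta_j(t)=\operatorname{Re}(e^{\lambda(t-T)}v)$ for all $j$, and $f_j=\Gamma_j\zeta_j$ on $W^+$. Since $\operatorname{Re}\lambda\ge0$, we have $\|\zeta_j\|\le\|\operatorname{Re}v\|$ and $\|\dot\zeta_j\|\le\nu/\bar\Gamma$ on $[0,T]$. The initial data are bounded independently of $T$, so the second lower bound follows.

\emph{Upper bound.} Below, $C$ denotes constants depending only on $A_i,B_i,S$. The symbol $o(1)$ denotes terms that vanish as $t\to\infty$, uniformly over the inner supremum in Definition 1.

The kernel $g$ is a probability density with mean $3\tau$, and $g(0)=\dot g(0)=0$. The identity $s/(1+\tau s)=\tau^{-1}(1-1/(1+\tau s))$ gives $\int|\dot g|\le2/\tau$ and $\int|\ddot g|\le4/\tau^2$.

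By Assumption 4, $Sx_j-\dot x_j\in\im B_j=SE_j$. Hence $T_j(x_j-S^{-1}\dot x_j)=0$, and integration by parts yields
\begin{equation}
\hat\delta_i^s=\sum_{j\in W^+}T_jw_j-g(t)\sum_{j\in W^+}T_jS^{-1}x_j(0),\qquad w_j=g*\delta_j^s-S^{-1}\dot g*\delta_j^s .
\label{parity}
\end{equation}
The same computation shows that \eqref{est} is unchanged when each $\bar x_j$ is replaced by $y_j$. The controller thus has witness set $W$.

From \eqref{corr}, we obtain $\Lip(w)\le1+C/\tau$ and $\Lip(\dot w)\le C/\tau$. From Assumption 5, we obtain
\[
\|\delta_i^s-g*\delta_i^s\|\le3\tau\nu+o(1),\qquad\|\dot g*\delta_i^s\|\le\nu+o(1),\qquad\|\ddot g*\delta_i^s\|\le2\nu/\tau+o(1).
\]
Put $\varepsilon=\delta_i^s-\hat\delta_i^s-(\xi_i-x_i^\star)$. By \eqref{parity} and Lemma 1, $\varepsilon$ equals $(\delta_i^s-w_i)+\Phi(w)$ up to a term that is $o(1)$ together with its derivative. Lemma 4 now gives
\begin{equation}
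\|\varepsilon\|\le\sqrt{m_i}\,R+C(R/\tau+\tau\nu)+o(1),\qquad\|\dot\varepsilon\|\le C(R/\tau+\nu)+o(1).
\label{eps}
\end{equation}

Let $\mu=\delta_i^a+\Gamma_i(\xi_i-x_i^\star)$, so that $\|\dot\mu\|\le\nu+o(1)$ almost everywhere. Since $\psi_i=e_i+\varepsilon$, the vector $\vartheta=(e_i,\chi_i)$ obeys
\[
\dot\vartheta=\mathbf A_i(\vartheta-\vartheta^0),\qquad\vartheta^0=-\mathbf A_i^{-1}\begin{bmatrix}B_i(K_i\varepsilon+\mu)\\U_i^T\varepsilon\end{bmatrix}.
\]
The first component $e^0$ of $\vartheta^0$ satisfies $A_ie^0\in\im B_i$ and $U_i^T(e^0+\varepsilon)=0$. Therefore $e^0=-U_iU_i^T\varepsilon$, and $\|e^0\|\le\|\varepsilon\|$. The difference $\vartheta-\vartheta^0$ obeys a system with Hurwitz matrix $\mathbf A_i$ and input $-\dot\vartheta^0$. By \eqref{eps}, its norm is at most $C(R/\tau+\nu)+o(1)$. Consequently,
\begin{equation}
b_i\le\sqrt{m_i}\,R+C(R/\tau+\tau\nu).
\label{tau}
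\end{equation}
The stated choice of $\tau$ gives \eqref{main1}. \epf

\head{Remark}{2} With $\tau=1$, the design needs neither $\nu$ nor the common scale of the $\bar\omega_{jk}$, and \eqref{tau} still has the optimal order $R+\nu$. The bound does not depend on the inputs of the other followers, so all followers can attain their bounds simultaneously.

\head{Remark}{3} If the spaces $E_j$, $j\in X_i$, share a nonzero vector, as they do for identical followers, then $b_i^*(X_i)=\infty$. The hypotheses of \cite[Th.~1]{zuo} allow this case, so that theorem cannot hold in the uniform sense of Definition 1. Our concern is the size of the bound when it is finite.

\section{Selection of Witnesses}
Theorem 1 reduces Problem 1 to the study of \eqref{radius}. Up to and including Proposition 1, $(\F,d)$ is any finite metric space, the $E_j\subset\R^n$ are any subspaces with $1\le\dim E_j\le m<n$, and $X\subseteq\F$ is a set with $i\in X$ and $R_i(X)<\infty$. We first pass to a bounded number of nearby points.

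\head{Lemma}{5} There is a set $Y\subseteq X$ containing $i$ such that
\[
2\le|Y|\le m2^{m+1}+1,\qquad R_i(Y)\le4m\sqrt n\,\gamma_{\rm S}R_i(X),\qquad\diam Y\le8R_i(Y).
\]
\pf For $W\subseteq X$ and $v\in E_i$, let $\pi_W(v)$ be the infimum of $\Lip(z)$ over fields on $\F$ with $z_i=v$ and $z_j\in E_j$ on $W$. This is a seminorm on $E_i$, whose minimum on the unit sphere is $1/R_i(W\cup\{i\})$. Let $\pi$ be the maximum of the $\pi_W$ with $|W|\le2^{m+1}$. Apply Lemma 3 on $X$, with $E_i$ replaced by $\{v\}$, and then apply Lemma 2. We obtain $\pi_X\le\sqrt n\,\gamma_{\rm S}\pi$. In particular, $\pi$ is a norm.

Consider the linear forms on $E_i$ that are dominated by at least one of these $\pi_W$. They form a compact spanning set with pointwise maximum $\pi$. Choose a basis among them whose determinant has maximal absolute value. By Cramer's rule, every form in the set is a combination of this basis with coefficients in $[-1,1]$. Let $Y_0$ be the union of $\{i\}$ and one set $W$ for each basis element. Then $\pi\le m\pi_{Y_0}$, so
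\[
0<R_0:=R_i(Y_0)\le m\sqrt n\,\gamma_{\rm S}R_i(X).
\]

Let $Y=\{j\in Y_0:d(i,j)\le4R_0\}$, and suppose that $R_i(Y)>4R_0$. Then some field in \eqref{radius} for $Y$ has $\|z_i\|=4R_0$. Put $\phi_j=\max\{0,1-d(i,j)/(4R_0)\}$. Whenever $\phi_j>0$, we have $\|z_j\|\le8R_0$, and hence
\[
\|\phi_jz_j-\phi_kz_k\|\le\phi_k\|z_j-z_k\|+|\phi_j-\phi_k|\,\|z_j\|\le3d(j,k).
\]
The field $(\phi_jz_j/3)$ is therefore allowed in \eqref{radius} for $Y_0$. This gives $R_0\ge4R_0/3$, a contradiction. Thus $R_0\le R_i(Y)\le4R_0$, and $\diam Y\le8R_0$. Finally, $|Y|\ge2$ because $R_i(\{i\})=\infty$. \epf

Fix this $Y$ and scales $0=D_0<D_1\le\dots\le D_q=\diam Y$. The \emph{clusters of level $h$} are the connected components of the graph that joins points of $Y$ at distance at most $D_h$. The \emph{children} of such a cluster are the clusters of level $h-1$ inside it. For a nonempty set $W$ within one cluster of level $h$, define
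\begin{equation}
L_0(\{j\})=E_j^\perp,\qquad L_h(W)=\conv\bigcup_Z\big(L_{h-1}(W\cap Z)\cap D_h^{-1}\Ball\big),
\label{L}
\end{equation}
where $Z$ runs over the children that meet $W$. These sets are closed, convex, symmetric, and increasing in $W$. They describe the linear forms of the attack that the sensors in $W$ determine, with bounded error, throughout the cluster. Our task is to shrink $W$ while keeping a large ball inside $L_q(W)$.

We need an exchange property of matrices. Fix $1\le s\le n$, $0<r\le1$, and $v\in\R^n$. For $C\ge1$, call a matrix $V$ with columns in $\Ball$ \emph{$C$-good} if at least one of the following holds.

(G1) $\sigma_s(V)\ge r/C$.

(G2) Some vector $a$ satisfies $\|a\|\le C$, $\|Va\|\le Cr$, and $v^TVa=1$.

\head{Lemma}{6} Let $V$ be $C$-good with $k$ columns, and let $U$ have $s_0$ orthonormal columns, where $0\le s_0\le s$. Then $V$ has a column submatrix $V'$, with at most $s-s_0$ columns, such that $[U\ V']$ is $2(1+4k)^kC$-good.

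\pf Adding columns preserves goodness. After doubling $C$, we have $C\ge2$. It suffices to show that, if $G=[U\ V]$ is $C$-good and has more than $s$ columns, then some column of $V$ can be deleted so that the result is $(1+4k)C$-good.

Suppose that $b=(b_U,b_V)$ is a unit vector with $\|Gb\|\le1/2$. Then $\|b_U\|\le1/2+\|b_V\|_1$, which implies $\|b_V\|_1\ge1/4$. Hence
\begin{equation}
|b_j|\ge1/(4k)\quad\text{for some column $j$ of $V$.}
\label{entry}
\end{equation}

First let $\sigma_s(G)\ge r/C$. Take $b$ to be the last vector of a full orthonormal system of right singular vectors. If $\|Gb\|>1/2$, then deleting any column of $V$ leaves $\sigma_s>1/2\ge r/C$. Otherwise, delete the column in \eqref{entry}. For a unit vector $y$ in the span of the first $s$ left singular vectors, $w=G^Ty$ is orthogonal to $b$ and has norm at least $\sigma_s(G)$. Orthogonality gives $w_j^2\le(1-b_j^2)\|w\|^2$. The remaining entries of $w$ thus have norm at least $|b_j|\sigma_s(G)$, and the new matrix has $\sigma_s\ge r/(4kC)$.

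Next let $\sigma_s(G)<r/C$, so that (G2) holds with some $a$. The right singular vectors from the $s$th onward span a space of dimension at least two. It contains a unit vector $b$ with $v^TGb=0$, and $\|Gb\|\le r/C\le1/2$. Take $j$ from \eqref{entry} and put $a'=a-(a_j/b_j)b$. Then $a'_j=0$, $v^TGa'=1$, $\|a'\|\le(1+4k)C$, and $\|Ga'\|\le(1+4k)Cr$. Column $j$ can therefore be deleted. \epf

The next lemma is the central step.

\head{Lemma}{7} There are constants $\gamma_h\ge1$, depending only on $h$ and $n$, with the following property. Let $W\ne\emptyset$ lie in a cluster of level $h$, let $\alpha\in\{0,\dots,m\}$, and let $r>0$ satisfy $rD_h\le1$. Call $W'\subseteq W$ \emph{small} if $1\le|W'|\le\kappa(\alpha,h)$. Then at least one of the following holds.

(A) For some small $W'$, the set $\gamma_hL_h(W')$ contains an $(n-m+\alpha)$-disk of radius $r$.

(B) $L_h(W)\cap r\Ball\subseteq\gamma_h\conv\bigcup_{W'\text{ small}}\big(L_h(W')\cap r\Ball\big)$.

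\noindent Moreover, (A) holds whenever $L_h(W)$ contains an $(n-m+\alpha)$-disk of radius $r$.

\pf We use induction on $h$. For $h=0$, the set $W$ is itself small and $\gamma_0=1$ works. Let $h\ge1$. By scaling, assume that $D_h=1$, so $r\le1$. Put $s=n-m+\alpha$. For a nonempty $Z\subseteq W$ within one child, put $\Lambda(Z)=L_{h-1}(Z)\cap\Ball$.

Given $v$, a \emph{$C$-list} is a finite list of pairs $(\ell_a,W_a)$ with the following properties. Each \emph{support} $W_a$ is a nonempty subset of $W$ within one child. Each $\ell_a$ lies in $\Ball\cap C\Lambda(W_a)$. The matrix $V$ with columns $\ell_a$ is $C$-good. Supports may overlap.

\emph{Step 1: initial lists.} By \eqref{L} and Carath\'eodory's theorem, every point of $L_h(W)$ is a convex combination of at most $n+1$ vectors from the sets $\Lambda(W\cap Z)$, where $Z$ is a child.

Suppose that the maximum of $v^T\ell$ over $L_h(W)\cap r\Ball$ equals one. Decomposing a maximizer gives a $1$-list that satisfies (G2).

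Suppose instead that $L_h(W)$ contains an $s$-disk of radius $r$, and take $v=0$. Decompose $s$ orthogonal radii of the disk separately. The radii are then the columns of $VJ$, where $\|J\|\le1$. This gives a $1$-list that satisfies (G1).

In both cases, the list has at most $n(n+1)$ pairs.

\emph{Step 2: reduction.} We turn any such list into a $C$-list with at most $s$ pairs whose supports have a small union, where $C$ depends only on $h$ and $n$. We proceed in rounds, and write $C$ for the current constant. Each round begins by applying Lemma 6 with $s_0=0$, which leaves at most $s$ pairs. Number them so that $W_1$ is a largest support.

Suppose that $W_1=\{j\}$. Then $\Lambda(W_1)=E_j^\perp\cap\Ball$ contains $n-m$ orthonormal vectors. Insert them by Lemma 6, with support $\{j\}$. At most $\alpha$ old pairs remain, and all supports are singletons. Their union has at most $\alpha+1\le\kappa(\alpha,h)$ points, and we stop.

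Otherwise, let $\beta$ be the largest integer in $\{0,\dots,\alpha\}$ with $\kappa(\beta,h-1)<|W_1|$. It exists because $\kappa(0,h-1)=1$. Apply the induction hypothesis to $W_1$, with parameter $\beta$ and radius one.

If (B) holds for $W_1$, then $\ell_1$ is $C\gamma_{h-1}$ times a convex combination of at most $n+1$ vectors $\ell'\in\Lambda(W')$, with $W'\subset W_1$ and $|W'|<|W_1|$. Replace the first pair by these pairs $(\ell',W')$. The old and new matrices satisfy $V=V_{\rm new}J$ with $\|J\|\le C\gamma_{h-1}$. The result is thus a $C^2\gamma_{h-1}$-list, and we begin a new round.

Otherwise (A) holds for $W_1$. There are then a set $W_0\subset W_1$ with $|W_0|\le\kappa(\beta,h-1)$ and $n-m+\beta$ orthonormal vectors in $\gamma_{h-1}\Lambda(W_0)$. Insert them by Lemma 6, with support $W_0$. At most $\alpha-\beta$ old pairs remain. There are three possibilities.
\begin{itemize}
\item If $\beta=\alpha$, the union of the supports is $W_0$. It is small, and we stop.
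\item If $\beta<\alpha$ and the first pair remains, then $W_0\subset W_1$ adds nothing to the union. By the maximality of $\beta$, the union has at most
\[
(\alpha-\beta)|W_1|\le(\alpha-\beta)\,\kappa(\beta+1,h-1)\le\kappa(\alpha,h)
\]
points, and we stop. The last inequality follows by taking $p_h=\alpha-\beta-1$ in \eqref{kappa}.
\item If $\beta<\alpha$ and the first pair was deleted, we begin a new round.
\end{itemize}

Whenever a new round begins, the first pair has been removed, and all inserted supports are smaller than $W_1$. Thus the largest support size decreases, or it stays the same and the number of supports of that size decreases. There are at most $n|Y|$ rounds. Since $|Y|$ is bounded in terms of $n$, the final constant is bounded by some $C$ depending only on $h$ and $n$.

\emph{Step 3: conclusion.} Let $W'$ be the union of the final supports, and put $\gamma_h=\sqrt n\,C^2$. Every column of $V$ lies in $CL_h(W')$. Hence $V$ maps the unit ball into $\sqrt n\,CL_h(W')$.

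If (G1) holds, the image of the unit ball contains an $s$-disk of radius $r/C$, which gives (A). For $v=0$, (G2) is impossible, and this proves the last assertion of the lemma.

If (G2) holds, then $\ell=Va/\gamma_h$ lies in $L_h(W')\cap r\Ball$ and satisfies $v^T\ell=1/\gamma_h$. When (A) fails, this applies to every $v$ normalized as in Step 1. The support function of the right side of (B) then dominates that of the left side. Both sides are compact and convex, so (B) holds. \epf

\head{Proposition}{1} There is a constant $\gamma$, depending only on $n$, such that the following hold.

(a) Some $W\subseteq X$ with $|W|\le2^m$ satisfies $R_i(W)\le\gamma R_i(X)$.

(b) For each $1\le q\le m$, some $W\subseteq X$ with $|W|\le\kappa(m,q)$ satisfies $R_i(W)\le\gamma\Delta^{1/q}R_i(X)$.

\pf Consider any scales $D_1,\dots,D_q$ as above. For distinct $j,k\in Y$, let $\rho(j,k)=D_h$, where $h$ is the first level at which they share a cluster. Let $\Theta\ge1$ satisfy $\rho\le\Theta d$ on $Y$. We prove two facts by induction on $h$.

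First, let $\ell\in L_h(W)$, and let $z$ be a field in \eqref{radius} for $W$. Then $|\ell^Tz_k|\le h|Y|$ for every $k$ in the level-$h$ cluster containing $W$. This is clear for $h=0$. For $h\ge1$, it suffices to take $\ell\in L_{h-1}(W\cap Z)\cap D_h^{-1}\Ball$. For $j\in Z$, we have $d(j,k)\le|Y|D_h$, and so $|\ell^Tz_k|\le|\ell^Tz_j|+|Y|$. In particular,
\begin{equation}
r\Ball\subseteq L_q(W)\quad\Longrightarrow\quad R_i(W)\le q|Y|/r .
\label{dual}
\end{equation}

Second, let $Z$ be a cluster of level $h$, and let $v\in L_h(Z)^\circ$. Then there are $z_j\in E_j$, $j\in Z$, with
\[
\|z_j-v\|\le hD_h,\qquad\|z_j-z_k\|\le2h\rho(j,k).
\]
For $h=0$, take $z_j=v$. For $h\ge1$ and each child $Z'$, the formula for the polar of an intersection gives
\[
v\in\big(L_{h-1}(Z')\cap D_h^{-1}\Ball\big)^\circ\subseteq L_{h-1}(Z')^\circ+D_h\Ball .
\]
Apply the induction hypothesis in $Z'$ to a point of $L_{h-1}(Z')^\circ$ within $D_h$ of $v$. All resulting vectors are within $hD_h$ of $v$. This also gives the required bound for pairs in different children.

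Take $Z=Y$ in the second fact and extend the field by Lemma 2. By Lemma 5, every $v\in L_q(Y)^\circ$ satisfies
\[
\|v\|\le\|z_i\|+qD_q\le10\sqrt n\,q\Theta R_i(Y)=:1/r .
\]
By the bipolar theorem, $r\Ball\subseteq L_q(Y)$, and in particular $rD_q\le1$. Lemma 7 with $\alpha=m$ gives a set $W$ with $|W|\le\kappa(m,q)$ and $r\Ball\subseteq\gamma_qL_q(W)$. By \eqref{dual},
\[
R_i(W)\le10\sqrt n\,q^2|Y|\gamma_q\,\Theta R_i(Y).
\]

For (a), let the scales be the distinct nonzero distances in $Y$. Then $\Theta=1$ is allowed, $q\le|Y|^2$, and $\kappa(m,q)\le2^m$. For (b), let $d_0$ be the least nonzero distance in $Y$, and put $\Theta=(\diam Y/d_0)^{1/q}\le\Delta^{1/q}$ and $D_h=d_0\Theta^h$ for $h\ge1$. Points that first share a cluster at level $h$ are at distance at least $d_0\Theta^{h-1}$, so $\rho\le\Theta d$. Lemma 5 completes both cases. \epf

We can now state the main results.

\head{Theorem}{2} Let Assumptions 1--5 hold, and let $b_i^*(X_i)<\infty$. There is a constant $C$, depending only on $A_i$, $B_i$, $S$, and $\bar\Gamma$, such that
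\[
\min_{|W|\le2^m}b_i^*(W)\le C\,b_i^*(X_i),\qquad\min_{|W|\le\kappa(m,q)}b_i^*(W)\le C\Delta^{1/q}\,b_i^*(X_i)\quad(1\le q\le m).
\]
The minima are over $W\subseteq X_i$, and the bounds are achieved by the linear controller of Section III.

\pf Theorem 1 gives $R_i(X_i)+\nu\le(1+\bar\Gamma\|S\|)b_i^*(X_i)$. Choose $W$ by Proposition 1 with $X=X_i$. By Theorem 1 again, the linear controller with this witness set has $b_i\le(\sqrt{m_i}+2C_i)(R_i(W)+\nu)$. Combining the inequalities proves the claim. \epf

\head{Theorem}{3} Let $1\le q\le m$ and $N\ge(m+2)(4m)^q$. There is a MAS on a bidirectional path of $N$ followers that satisfies Assumptions 1--5 with $n=m+1$ and $\bar\omega_{jk}=\nu=\bar\Gamma=1$, and has a follower $i$ with $0<b_i^*(\F)<\infty$ and
\[
b_i^*(W)\ge c_mN^{1/q}\,b_i^*(\F)\qquad\text{whenever }|W|<\kappa(m,q+1).
\]
The constant $c_m>0$ and the matrices $A_i,B_i,S$ depend only on $m$.

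\pf \emph{The network.} Put $Q=q+1$. Choose $p_1\ge\dots\ge p_Q\ge0$ with sum $m$ and $\prod_l(p_l+1)=\kappa(m,Q)$. Let $K=\lfloor(N/(m+2))^{1/q}\rfloor\ge4m$. Label the followers $-K,\dots,N-K-1$ along the path, and let $i=-K$. Call the $\kappa(m,Q)$ followers
\[
j=\sum_{l=1}^Q\epsilon_lK^{l-1},\qquad\epsilon_l\in\{0,\dots,p_l\},
\]
\emph{marked}. They lie on the path because $mK^q\le N-K-1$.

Name the coordinates of $z\in\R^{m+1}$ as $z^{l,a}$, for $1\le l\le Q$ and $1\le a\le p_l$, in lexicographic order, followed by $z^{Q+1,1}$. Put $\eta^{l,a}=K^{1-l}z^{l,a}$. For a follower of \emph{type} $(l,a)$, let $E_j$ be the hyperplane
\begin{equation}
\eta^{l,a}+\sum_{l'<l}\sum_{a'}\eta^{l',a'}=0 .
\label{type}
\end{equation}
A marked follower $j\ne0$ has type $(l,\epsilon_l)$, where $\epsilon_l$ is its lowest nonzero digit. Follower $0$ has type $(Q+1,1)$. All unmarked followers, including $i$, have type $(1,1)$.

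Let $S$ be the upper triangular Jordan block with eigenvalue one. Put $A_j=S$ and $\Gamma_j=0$, and let the columns of $B_j$ be a basis of $SE_j$. Up to scale, the only left eigenvector of $S$ is the last coordinate vector. It is not normal to any hyperplane \eqref{type}, so each $(A_j,B_j)$ is controllable. Pin the leaders to any follower.

\emph{All sensors.} Let $z$ be a field in \eqref{radius} for $\F$. Call a marked follower an \emph{$l$-base} if its lowest $l$ digits vanish. Let $\Sigma_l$ be the maximum of $\sum_{l'\le l}\sum_a|\eta_j^{l',a}|$ over the $l$-bases $j$, with $\Sigma_0=0$.

If $j$ is an $l$-base and $1\le a\le p_l$, then $k=j+aK^{l-1}$ is an $(l-1)$-base of type $(l,a)$. Equation \eqref{type} gives $|\eta_k^{l,a}|\le\Sigma_{l-1}$, and $\Lip(z)\le1$ gives $|\eta_j^{l,a}-\eta_k^{l,a}|\le m$. Hence
\[
\Sigma_l+m\le(p_l+1)(\Sigma_{l-1}+m),
\]
and $\Sigma_Q\le m2^m$. The equation at follower $0$ gives $|\eta_0^{Q+1,1}|\le\Sigma_Q$. Thus $\|z_0\|\le m2^{m+1}K^Q$, and
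\begin{equation}
R_i(\F)\le m2^{m+2}K^Q .
\label{full}
\end{equation}

\emph{Too few sensors.} We assign a \emph{slot} to each marked follower $j$. If $j$ is not of type $(1,1)$, its slot is $\{j\}$. Otherwise $j-1$ is a multiple of $K$, and the slot consists of all followers of type $(1,1)$ in the interval $(j-1-K/4,\,j-1+K/2)$. The slots are disjoint, and none contains $i$. If $|W|<\kappa(m,Q)$, then $W\cup\{i\}$ misses the slot of some marked follower $j^*$. Let $\epsilon_l^*$ be its digits.

Put $j_l=\sum_{l'>l}\epsilon_{l'}^*K^{l'-1}$, so that $j_Q=0$ and $j_0=j^*$. For $1\le l\le Q$, define
\[
\phi_l(j)=\max\big\{0,\ 1-4K^{-l}\dist\big(j,[j_l,\,j_l+K^l/4]\big)\big\}.
\]
Since $mK^{l-1}\le K^l/4$, this function equals one at the marked followers whose digits above $l$ agree with those of $j^*$. It vanishes at all other marked followers.

Start from the field with $\eta^{Q+1,1}\equiv\mu:=K/(4m)$ and all other coordinates zero. It violates \eqref{type} only at $j_Q$, where the left side equals $\mu$. For $l=Q,\dots,1$, we move the violation from $j_l$ to $j_{l-1}$ as follows. Suppose that the left side at $j_l$ is $\pm\mu$. If $\epsilon_l^*=0$, then $j_{l-1}=j_l$ and we do nothing. Otherwise, put $a=\epsilon_l^*$ and set $\eta^{l,a}=\mp\mu\phi_l$. Among the marked followers with $\phi_l=1$, this coordinate occurs only in the equations of $j_l$ and $j_{l-1}$. The former is now satisfied, and the latter has left side $\mp\mu$. Unmarked followers are affected only if $(l,a)=(1,1)$, and those affected lie in the slot of $j^*$.

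The final field satisfies \eqref{type} outside the slot of $j^*$. At most $m$ of its coordinates $z^{l,a}$ are nonconstant, and each has slope at most $4\mu/K=1/m$. Hence $\Lip(z)\le1$, and
\begin{equation}
R_i(W\cup\{i\})\ge\mu K^Q=K^{Q+1}/(4m).
\label{few}
\end{equation}
By Theorem 1 and \eqref{full}, $b_i^*(\F)$ is positive and at most $K^Q$ times a constant depending on $m$. By Theorem 1 and \eqref{few}, $b_i^*(W)\ge K^{Q+1}/(4m)$. Since $K\ge N^{1/q}/(2m+4)$, the claim follows. \epf

\head{Remark}{4} For equal edge bounds, Theorems 2 and 3 give matching orders $N^{1/q}$ throughout $\kappa(m,q)\le k<\kappa(m,q+1)$, $1\le q<m$. Taking $q=\max\{1,m-1\}$ in Theorem 3 shows that $2^m-1$ witnesses, together with the follower's own sensor, can lose a power of $N$.
\smallskip

The same arguments extend Lemma 3 to smaller test sets.

\head{Corollary}{1} Assign affine subspaces $F_j\subset\R^n$ of dimension at most $m<n$ to the points of a finite metric space $\F$ with aspect ratio $\Delta$. Let $1\le q\le m+1$. If every set of at most $\kappa(m+1,q)$ points has a selection with $\Lip\le1$, then $\F$ has a selection with $\Lip\le C(n)\Delta^{1/q}$.

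Conversely, for $n=m+1$, there are examples with arbitrarily large $\Delta$ in which every set of fewer than $\kappa(m+1,q+1)$ points has a selection with $\Lip\le1$, while every selection on $\F$ has $\Lip\ge c(m)\Delta^{1/q}$, where $c(m)>0$.

\pf Write $F_j=a_j+V_j$, with $V_j$ linear. Orthogonal projection along $\bigcap_jV_j$ changes no optimal Lipschitz constant, so assume that this intersection is zero. Let $\lambda$ be the optimal constant on $\F$. We may assume that $\lambda>0$. Fix $i\in\F$ and, for large $H$, put
\[
E_j=\{(ta_j+v,\ tH):t\in\R,\ v\in V_j\}\subset\R^{n+1}.
\]
Suppose that $z_j=(t_ja_j+v_j,t_jH)$ has $\Lip(z)\le1$. Then $t_j-t_i=O(1/H)$, so the field $(t_ia_j+v_j)$ has Lipschitz constant at most $1+O(1/H)$. Hence $|t_i|\lambda\le1+O(1/H)$. The vector $v_i$ is then within a bounded distance of every $V_j$, so it is bounded. It follows that $R_i(\F)\le H/\lambda+O(1)$.

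If $|W|\le\kappa(m+1,q)$, extend a $1$-Lipschitz selection on $W$ by Lemma 2 and append the constant coordinate $H$. This gives $R_i(W)\ge H/\sqrt n$. Proposition 1(b), with $m+1$ and $n+1$ in place of $m$ and $n$, yields $\lambda\le\sqrt n\,\gamma\Delta^{1/q}$ as $H\to\infty$.

For the converse, use the network of Theorem 3 with $m+1$ in place of $m$, and fix the last coordinate at $\mu K^Q$. Equations \eqref{type} then define affine hyperplanes of $\R^{m+1}$. The fields leading to \eqref{few} give the selections on small sets. By \eqref{full}, a selection on $\F$ has $\Lip\ge\mu/((m+1)2^{m+3})$, which has order $\Delta^{1/q}$. \epf

\section{Illustrative Example}
For single-input followers, the two witnesses can be found from a formula. The spaces $E_j$ are then lines. Let $\theta_{kl}\in[0,\pi/2]$ be the angle between $E_k$ and $E_l$, and put
\begin{equation}
r_j=\min_{k,l:\ \theta_{kl}>0}\Big\{d(j,k)+\frac{d(k,l)}{\sin\theta_{kl}}\Big\}.
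\label{pair}
\end{equation}

\head{Proposition}{2} Let $m=1$, and suppose that the lines $E_j$ are not all equal. If $(k,l)$ attains $r_i$, then
\[
\frac{2}{1+\sqrt5}\,r_i\le R_i(\F)\le R_i(\{k,l\})\le r_i .
\]
\pf A field in \eqref{radius} for $\{k,l\}$ has $\|z_k\|\sin\theta_{kl}=\dist(z_k,E_l)\le d(k,l)$. This gives the last inequality.

For the first, let $P_j$ be the orthogonal projector onto $E_j$, let $v\in E_i$ be a unit vector, and put $z_j=r_jP_jv$. For any $j,j'$ at distance $D$, \eqref{pair} gives $|r_j-r_{j'}|\le D$ and $\max\{r_j,r_{j'}\}\sin\theta_{jj'}\le D$. On a plane containing both lines, the symmetric matrix $r_jP_j-r_{j'}P_{j'}$ has trace $r_j-r_{j'}$ and determinant $-r_jr_{j'}\sin^2\theta_{jj'}$. It vanishes on the orthogonal complement. Its eigenvalues thus satisfy $\lambda^2\le D|\lambda|+D^2$. Hence $\Lip(z)\le(1+\sqrt5)/2$, while $\|z_i\|=r_i$. \epf

Take the six follower models of \cite[Sec.~IV]{zuo}, for which
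\[
S=\begin{bmatrix}1&-2\\1&-1\end{bmatrix},\qquad B_{1,2}=\begin{bmatrix}1\\3\end{bmatrix},\qquad B_{3,4}=\begin{bmatrix}-1\\-2\end{bmatrix},\qquad B_{5,6}=\begin{bmatrix}2\\-1\end{bmatrix}.
\]
Their equilibrium lines are spanned by $(5,2)$, $(3,1)$, and $(4,3)$, respectively. Thus $1/\sin\theta_{23}=\sqrt{290}$, $1/\sin\theta_{25}=5\sqrt{29}/7$, and $1/\sin\theta_{45}=\sqrt{10}$. We place the followers in order on a bidirectional path with unit edge bounds, and consider follower $2$ as $\nu\to0$.

With its two neighbors as witnesses, its optimal bound tends to $R_2(\{1,2,3\})=\sqrt{290}\approx17.03$. An extremal field has $z_1=z_2$ and $z_3=\dots=z_6=P_3z_2$. Formula \eqref{pair} selects followers $4$ and $5$ instead, and the limiting bound is then at most $2+\sqrt{10}\approx5.16$. By Proposition 2, no protocol can do better than $3.19$, even with all six sensors. The useful witnesses are close to each other and have dissimilar equilibria, and they need not be adjacent to the follower that uses them.

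\section{Conclusion}
For the correlated attack model of \cite{zuo}, under Assumptions 1--5, the optimal ultimate bound is determined up to model-dependent constants by a Lipschitz selection problem on the graph. A linear protocol with $2^m$ witnesses per follower attains this order. For equal edge bounds and budgets from $m+1$ to $2^m-1$, the worst-case loss is a power of $N$ whose exponent changes exactly at the numbers $\kappa(m,q)$. The witnesses are chosen offline from the models and the graph, and the constants of Section IV grow quickly with $n$. It remains to find a distributed selection rule and, for multi-input followers, the exact leading constant in \eqref{main1}.

\begin{thebibliography}{99}
\bibitem{hag} H. Haghshenas, M. A. Badamchizadeh, and M. Baradarannia, ``Containment control of heterogeneous linear multi-agent systems,'' \emph{Automatica}, vol.~54, pp.~210--216, 2015.
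\bibitem{pas} F. Pasqualetti, F. D\"orfler, and F. Bullo, ``Attack detection and identification in cyber-physical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~11, pp.~2715--2729, 2013.
\bibitem{park} M. Park and J. S. Yoo, ``Rigid-covert GNSS spoofing of UAV swarms: A structural blind spot, a drift-dependent detection floor, and anchor-rooted recovery,'' arXiv:2608.06885, 2026.
\bibitem{shi} M. Shi, C. De Persis, P. Tesi, and N. Monshizadeh, ``Bias estimation in sensor networks,'' arXiv:1905.08998, 2019.
\bibitem{feng} ``Resilient time-varying output formation tracking of linear multi-agent systems against unbounded FDI sensor attacks and unreliable digraphs,'' arXiv:2105.02427, 2021.
\bibitem{twin} ``Resilient output containment control of heterogeneous multiagent systems against composite attacks: A digital twin approach,'' arXiv:2303.12693, 2023.
\bibitem{eufdi} ``Defense strategies for autonomous multi-agent systems: Ensuring safety and resilience under exponentially unbounded FDI attacks,'' arXiv:2501.00973, 2025.
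\bibitem{nem} M. Nematollahi, K. Khorasani, and N. Meskin, ``Resilient output containment under undisclosed leader dynamics and actuator attacks,'' arXiv:2606.27257, 2026.
\bibitem{staf} A. Stafstr\"om, D. Arnstr\"om, A. Miksits, and D. Umsonst, ``Peak bounds for the estimation error under sensor attacks,'' arXiv:2602.04568, 2026.
\bibitem{zuo} S. Zuo, Y. Zhang, and Y. Wang, ``Resilient containment control of heterogeneous multi-agent systems against unbounded sensor and actuator attacks,'' arXiv:2301.07823, 2023.
\bibitem{shv01} P. Shvartsman, ``On Lipschitz selections of affine-set valued mappings,'' \emph{Geom. Funct. Anal.}, vol.~11, pp.~840--868, 2001.
\bibitem{fs} C. Fefferman and P. Shvartsman, ``Sharp finiteness principles for Lipschitz selections,'' \emph{Geom. Funct. Anal.}, vol.~28, pp.~1641--1705, 2018; arXiv:1801.00325.
\bibitem{chow} E. Y. Chow and A. S. Willsky, ``Analytical redundancy and the design of robust failure detection systems,'' \emph{IEEE Trans. Autom. Control}, vol.~29, no.~7, pp.~603--614, 1984.
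\bibitem{mic} C. A. Micchelli and T. J. Rivlin, ``A survey of optimal recovery,'' in \emph{Optimal Estimation in Approximation Theory}. New York: Plenum, 1977, pp.~1--54.
\bibitem{shv02} P. Shvartsman, ``Lipschitz selections of set-valued mappings and Helly's theorem,'' \emph{J. Geom. Anal.}, vol.~12, pp.~289--324, 2002.
\bibitem{mcs} E. J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol.~40, pp.~837--842, 1934.
\bibitem{ben} A. Ben-Tal, S. Boyd, and A. Nemirovski, ``Extending scope of robust optimization: Comprehensive robust counterparts of uncertain problems,'' \emph{Math. Program.}, vol.~107, pp.~63--89, 2006.
\end{thebibliography}

\end{document}
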